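\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Q}{{\cal Q}}
\newcommand{\F}{{\cal F}}
\newcommand{\LL}{{\cal L}}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\e}{{\bf e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Payoff-based Totally Irrational Play: Near-optimal Cooperative Control with Parameters Independent of the Size of the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a payoff-based learning algorithm can be tuned once and then used by a team of any size on a mission space of any size. We give a positive answer for potential games of identical mobile agents with short-range interactions on grid or planar maps, including sensor coverage among obstacles. In the algorithm, Payoff-based Totally Irrational Play (PTIP), agents act synchronously, store nothing, and use the payoff only to decide when to move. For every accuracy there are constant parameters with which the time-averaged potential per cell is optimal up to that accuracy in all such games of bounded agent density. The time needed is proportional to the hitting time of the map, which is $O(n\log n)$ rounds for $n$ agents on a square grid of comparable area. The same parameters tolerate a fixed level of adversarial sensing errors and track a changing environment. We also prove a converse: in a class containing Partially Irrational Play with a constant exploration rate, any dependence of an agent's direction in a corridor on its payoffs destroys this guarantee.
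\end{abstract}

\section{Introduction}

The appeal of cooperative control is that one local rule can serve a large group in an unknown and changing environment. The game theoretic approach \cite{MAS09} pursues this aim by giving the agents utilities which form a potential game \cite{MS96}, together with a learning algorithm which leads them to a maximizer of the potential function.

For mobile sensors the algorithm should be payoff-based and synchronous, and should respect constraints on motion. Distributed Inhomogeneous Synchronous Learning (DISL) \cite{ZM} has these features and converges to Nash equilibria. To escape from poor equilibria, Goto, Hatanaka and Fujita \cite{GHF} proposed Payoff-based Inhomogeneous Partially Irrational Play (PIPIP), in which an agent sometimes keeps the worse of its last two actions. Their experiments use its version PHPIP with a constant exploration rate, and examine performance in finite time and adaptation to a moving density. Three issues separate the existing theory from such uses.

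The first issue is tuning. The statements in \cite{MAS09,ZM,GHF,MS12} fix the game and then let the noise vanish, so the admissible exploration rate $\eps$ depends on the game. If instead $\eps$ is fixed and the number $n$ of agents grows, then a number of agents proportional to $n$ explore in every round, and resistance trees give no information. Simultaneous moves may also change the function being optimized \cite{TXB}.

The second issue is time. On a map of diameter $D$, the exploration rate of PIPIP stays above $1/2$ until round $2^{n(D+1)}$. General finite-time bounds for log-linear learning are exponential in $n$, and those for interchangeable agents are exponential in the number of actions \cite{SS10,MOK}. In coverage both numbers are large. Size-independent guarantees are known for logit dynamics in two-action coordination games on amenable networks \cite{HRT}. There the agents do not move, whereas a mobile team must also distribute itself correctly among distant regions.

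The third issue is robustness to sensing errors and environmental changes. The error tolerance in \cite{MOK} decreases exponentially with $n$, and the adaptability reported in \cite{GHF} is experimental.

The primary contribution of this paper is a theorem which addresses the three issues together. It concerns a rule which we call {\it Payoff-based Totally Irrational Play} (PTIP): an agent moves with a probability decreasing in its current payoff, in a uniformly random direction, and never tries to undo a move. For short-range games of identical agents we prove that
(i) the time-averaged potential per cell is arbitrarily close to optimal, with parameters independent of the team and the map,
(ii) this takes a constant multiple of the hitting time of the map,
(iii) a constant level of adversarial errors is tolerated, and
(iv) a slowly changing environment is tracked.
We assume neither concavity of the potential nor rapid mixing. To our knowledge, no guarantee of type (i) was known for synchronous payoff-based learning by mobile agents.

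The secondary contribution is to show that total irrationality is essential. For any fixed parameters with $\eps<1/3$, there are coverage games whose optimal potential is $n$ while PHPIP achieves $O(1)$ in the long run. In a natural class of rules, any payoff-dependent preference of direction in a corridor leads to the same failure under arbitrarily small sensing errors.

The rule itself has clear antecedents. In continuous time it is the wait-and-hop design of \cite{CLSK}, whose stationary law is a Gibbs distribution, and speed modulation is used for independent robots in \cite{Li17}. Our subject is the synchronous and perturbed process, which is not reversible in general and has no known stationary law. The proof adapts ideas from interacting particle systems: entropy production \cite{Holley,GPV} (see \cite{LMRRW} for its use in optimization), the gradient condition \cite{Spohn}, the $H^{-1}$ method \cite{FS}, and the passage from canonical to grand canonical Gibbs measures \cite{Georgii}. The counterexamples are ratchets in the sense of \cite{Reimann}.

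Section \ref{sec:2} fixes the setting. Section \ref{sec:3} presents the algorithm and the main result, which Section \ref{sec:4} proves. Section \ref{sec:5} treats sensor coverage and the converse, and Section \ref{sec:6} concludes.

\section{Preliminary}\label{sec:2}

\subsection{Maps and Random Walks}

A {\it map} is a connected graph $\Q$ with $N\ge2$ vertices, called cells. We write $x\sim y$ for adjacent cells and $B(x,r)$ for the ball of radius $r$ in the graph distance. An agent at $x$ has the constrained action set $B(x,1)$. We fix an integer $C$ and a function $\ell(\cdot)$.

\begin{assumption}\label{ass:1}
We have $|B(x,1)|\le C$ for all $x$. For every $\theta>0$, one can delete at most $\theta N$ edges so that each remaining component has at most $\ell(\theta)$ cells.
\end{assumption}

The second condition is known as hyperfiniteness. One function $\ell$ serves all planar maps of bounded degree \cite{LT}. The same is true for all connected subgraphs of the $d$-dimensional grid, with or without diagonal moves, because a randomly shifted tiling by cubes of side $s$ cuts each edge with probability at most $d/s$. Thus obstacles are allowed.

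Let $P$ be the symmetric stochastic matrix with $P(x,y)=1/C$ for $x\sim y$ and no other off-diagonal entries, and let $L=I-P$. The {\it hitting time} $\tau$ is the maximum over $x,y$ of the expected time $h(x,y)$ for the chain $P$ to reach $y$ from $x$. The commute time identity gives $\tau\le CND$, and $\tau=O(N\log N)$ on a square grid \cite{LP}. Let $G$ be the symmetric matrix with
\begin{equation}\label{eq:G}
GL=LG=I-{\bf 1}{\bf 1}^{\top}/N,\qquad G{\bf 1}=0 .
\end{equation}

\begin{proposition}\label{prop:1}
We have $|G(x,y)|\le\tau/N$ and $\tau\ge\max(1,N/4)$.
\end{proposition}
\begin{IEEEproof}
The function $x\mapsto N(G(y,y)-G(x,y))$ vanishes at $y$, and $L$ maps it to $1$ off $y$. Hence it equals $h(x,y)$. Averaging over $x$ gives $NG(y,y)\in[0,\tau]$, which proves the first claim. The $N$ cells are first visited at distinct times, so $\tau\ge(N-1)/2\ge N/4$. Clearly $\tau\ge1$.
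\end{IEEEproof}

\subsection{Local Potential Games}

A {\it configuration} is a vector $\xi\in{\mathbb Z}_+^{\Q}$. We write $\xi(b)=\sum_{x\in b}\xi_x$, $|\xi|=\xi(\Q)$ and $\xi!=\prod_x\xi_x!$. The restriction of $\xi$ to $b$, extended by zero, is $\xi|_b$, and $\e_x$ is a unit vector. For a joint action $a\in\Q^n$, let $\eta_x(a)$ be the number of agents at $x$. We fix an integer $R\ge1$.

\begin{definition}[Local Potential Game]\label{def:1}
A local potential game is given by a function $\phi$ on configurations such that $\phi(0)=0$ and each marginal
\[
u_x(\xi):=\phi(\xi+\e_x)-\phi(\xi)
\]
lies in $[0,1]$ and depends only on $\xi|_{B(x,R)}$. The utility of agent $i$ is $U_i(a)=u_{a_i}(\eta(a)-\e_{a_i})$.
\end{definition}

This is a potential game with potential $\phi(a):=\phi(\eta(a))\in[0,n]$. Interactions may be attractive or repulsive and may differ from cell to cell. For an integer $M$ with $n\le MN$, we define
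\[
\phi^*_M:=\max\{\phi(\xi):\ |\xi|=n,\ \xi_x\le M\ \forall x\}.
\]
The bound $M$ restricts only this benchmark, not the agents. It will be removed for coverage games in Section \ref{sec:5}.

\subsection{Entropy}

We write ${\rm KL}(p\|q)$ for the relative entropy. It is convex in $p$, additive over products, and at most the $\chi^2$-divergence. We also use two consequences of Jensen's inequality. First,
\begin{equation}\label{eq:DV}
\E_pZ\le{\rm KL}(p\|q)+\ln\E_qe^Z .
\end{equation}
Second, since $\sum_\xi1/\xi!=e^{|b|}$ over configurations on a set $b$, every finitely supported law $\pi$ on them satisfies
\begin{equation}\label{eq:ent}
\sum_\xi\pi(\xi)\ln(\pi(\xi)\,\xi!)\ge-|b| .
\end{equation}

\section{Learning Algorithm and Main Result}\label{sec:3}

PTIP has two constant parameters, $\eps\in(0,1/2]$ and $\beta\ge1$, and is shown in Algorithm \ref{alg:1}. An agent needs no memory, no coordinates and no knowledge of $n$ or $N$.

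\begin{algorithm}[t]
\caption{Payoff-based Totally Irrational Play (PTIP)}\label{alg:1}
\begin{algorithmic}
\STATE {\bf Initialization:} $a(0)$ is arbitrary. In each round $t\ge0$, all agents independently do the following.
\STATE {\bf Step 1:} Receive a reading $\hat U_i(t)\in[0,1]$ of the current utility.
\STATE {\bf Step 2:} With probability $\eps e^{-\beta\hat U_i(t)}$, draw $a_i(t+1)$ from $P(a_i(t),\cdot)$. Otherwise set $a_i(t+1)=a_i(t)$.
\end{algorithmic}
\end{algorithm}

The readings may be chosen by an adversary who knows the whole past. We require only that the moves follow Step 2, independently, given the history $\F_t$ up to and including the readings of round $t$. The {\it error level} over $T$ rounds is
\[
\gamma:=\frac1{TN}\sum_{t=0}^{T-1}\sum_{i=1}^n\E|\hat U_i(t)-U_i(a(t))| .
\]
It is small if all sensors are slightly biased, and also if a small fraction of them report arbitrary values.

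\begin{theorem}\label{thm:1}
For every $M\ge1$ and $\beta\ge1$ there is a constant $c=c(C,\ell,R,M,\beta)$ with the following property. Consider any local potential game with $n\le MN$ agents on a map satisfying Assumption \ref{ass:1}, and let the agents follow Algorithm \ref{alg:1}. Then, for all $\eps\in(0,1/2]$, $T\ge1$ and $a(0)$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\frac{\phi_M^*-\E\phi(a(t))}{N}\le\frac{3+\ln M!}{\beta}+c\Big(\eps+\gamma+\frac{\tau}{\eps T}\Big)^{1/2}.
\end{equation}
\end{theorem}

The size of the game enters the right-hand side only through $\tau/T$. Given an accuracy, we choose $\beta$ and then $\eps$, once for all games. With exact readings, letting $T\to\infty$ bounds the loss of the stationary distribution uniformly in $n$ and $N$.

We next let the potential $\phi_t$, with marginals $u^t_x$, depend deterministically on time. The error level then refers to the utilities of the current round. We define the {\it variation rate}
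\[
v:=\frac1{TN}\sum_{t=0}^{T-2}\sum_{x}\sup_\xi|u_x^{t+1}(\xi)-u_x^t(\xi)| .
\]

\begin{theorem}\label{thm:2}
For every $\delta>0$ there are $\beta,\eps,c_0>0$, depending only on $\delta,C,\ell,R,M$, with the following property. Consider any sequence of local potential games with $n\le MN$ agents on a map satisfying Assumption \ref{ass:1}. If
\begin{equation}\label{eq:cond}
T\ge\tau/c_0,\qquad\gamma\le c_0,\qquad v\le c_0/\tau,
\end{equation}
then PTIP satisfies $\frac1T\sum_{t=0}^{T-1}\big(\phi^*_{t,M}-\E\phi_t(a(t))\big)\le\delta N$.
\end{theorem}

The benchmark $\phi^*_{t,M}$ is reoptimized in every round and is free of motion constraints.

\section{Proof of Main Result}\label{sec:4}

The plan is as follows. An entropy estimate shows that each small block of cells is nearly in Gibbs equilibrium at a random local parameter $\zeta$, which acts as a price for agents. This does not suffice, since prices in distant blocks may disagree. The absence of any preferred direction yields two global relations: $\zeta$ has the same mean everywhere, and it is not positively correlated with the number of agents. Convexity turns these relations into global optimality.

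Let $\sigma=(\eps+\gamma+\tau/(\eps T))^{1/2}$. The letter $c$ denotes constants depending only on $C,\ell,R,M,\beta$, and subscripts show any further dependence. Let $\Eb$ be the expectation at a uniformly random round $t\in\{0,\dots,T-1\}$. We write $\eta=\eta(a(t))$, $w_i=e^{-\beta\hat U_i(t)}$ and
\[
\hat g_x=\sum_{i:\,a_i=x}w_i,\qquad g_x(\eta)=\eta_xe^{-\beta u_x(\eta-\e_x)},\qquad\bar z=\frac1N\Eb\sum_iw_i\le M .
\]
Terms with a factor $g_x$ or $\hat g_x$ are zero when $\eta_x=0$. Both quantities lie in $[e^{-\beta}\eta_x,\eta_x]$, and
\begin{equation}\label{eq:gg}
\sum_x\Eb|\hat g_x-g_x|\le\beta\gamma N .
\end{equation}

We begin with the global relations, which hold for arbitrary readings.

\begin{lemma}\label{lem:1}
If $\eps T\ge\tau$, then
\begin{align}
\sum_x|\Eb\hat g_x-\bar z|&\le c\sigma^2N,\label{eq:flat}\\
\Eb\sum_x\hat g_x(\eta_x-1)&\le n\bar z+c\sigma^2N,\label{eq:coll}\\
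\Eb\sum_x\eta_x\,\eta(B(x,r))&\le c_rN\quad\text{for every }r\ge0.\label{eq:mom}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given $\F_t$, agent $i$ moves by the matrix $I-\eps w_iL$, so the expected increment of $\eta$ is $-\eps L\hat g$. Summing over $t$ and applying $G$ gives
\[
\Eb\hat g-\bar z{\bf 1}=\frac1{\eps T}\,G\big(\eta(a(0))-\E\eta(a(T))\big).
\]
By Proposition \ref{prop:1}, each entry is at most $2n\tau/(N\eps T)$ in absolute value. This proves (\ref{eq:flat}).

Next let $\Phi=\sum_{i\ne j}G(a_i,a_j)$, so that $|\Phi|\le n^2\tau/N$. Let
\[
S=\sum_{i\ne j}w_i1\{a_i=a_j\}=\sum_x\hat g_x(\eta_x-1).
\]
By independence, the conditional mean of $G(a_i(t+1),a_j(t+1))$ is the $(a_i,a_j)$ entry of
\[
(I-\eps w_iL)G(I-\eps w_jL)=G-\eps(w_i+w_j)(I-{\bf 1}{\bf 1}^\top/N)+\eps^2w_iw_jL .
\]
Since $L(x,y)\le1\{x=y\}$, the expected increment of $\Phi$ is at most $-(2\eps-\eps^2)S+2\eps n\sum_iw_i/N$. Summing over $t$ yields
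\[
\Eb S\le(1+\eps)\Big(n\bar z+\frac{M^2N\tau}{\eps T}\Big).
\]
This proves (\ref{eq:coll}) and also $\Eb S\le4M^2N$. Hence $\Eb\sum_x\eta_x^2\le n+e^\beta\Eb S\le cN$. Finally, (\ref{eq:mom}) follows from $2\eta_x\eta_y\le\eta_x^2+\eta_y^2$ and $|B(x,r)|\le C^r$.
\end{IEEEproof}

Inequality (\ref{eq:main}) is trivial if $\sigma>1$ or $n<N/\beta$. Until Theorem \ref{thm:1} is proved we therefore assume the contrary. Then Lemma \ref{lem:1} applies and $e^{-\beta}/\beta\le\bar z\le M$.

We next show that detailed balance holds locally and approximately. Define
\[
\nu_x(f)=\Eb[g_x(\eta)f(\eta-\e_x)],\qquad\Delta_r(x,y)=\sup_f|\nu_x(f)-\nu_y(f)|,
\]
where the supremum is over functions with $|f|\le1$ depending only on the cells in $B(x,r)$.

\begin{lemma}\label{lem:2}
For every $r\ge1$, we have $\sum_x\sum_{y\in B(x,r)}\Delta_r(x,y)\le c_r\sigma N$.
\end{lemma}
\begin{IEEEproof}
Write $a=a(t)$, $a'=a(t+1)$ and $\eta'=\eta(a')$, and call $i$ a {\it mover} if $a_i'\ne a_i$. Let $\Pi(a,a')=\prod_i\Pi_i(a,a_i')$ be the transition matrix of PTIP with exact readings. Let $p_t(a'|a)$ and $q_t(a|a')$ be the actual forward and backward conditional laws, and $H_t$ the entropy of $a(t)$. Bayes' rule gives
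\begin{equation}\label{eq:I}
I_t:=\E\,{\rm KL}\big(q_t(\cdot|a')\,\|\,\Pi(a',\cdot)\big)=H_{t+1}-H_t+\E\ln\frac{p_t(a'|a)}{\Pi(a,a')}+\E\ln\frac{\Pi(a,a')}{\Pi(a',a)} .
\end{equation}
By convexity, the first expectation on the right is at most the expected relative entropy, with respect to $\Pi(a,\cdot)$, of the law of $a'$ given $\F_t$. These two product laws differ only in the probabilities of moving. The $\chi^2$ bound thus shows that this term is at most
\[
2\eps e^\beta\sum_i\E(w_i-e^{-\beta U_i(a)})^2\le c\eps\sum_i\E|\hat U_i(t)-U_i(a)| .
\]

Consider the last term of (\ref{eq:I}). A mover contributes $\beta(U_i(a')-U_i(a))$ to the logarithm. Any other agent contributes at most $2\eps$, and zero unless a mover starts within distance $R+1$ of it. Now carry out the moves one at a time. The increment of $\phi$ due to mover $i$ differs from $U_i(a')-U_i(a)$ by at most $2$, and equals it unless another mover starts within distance $R+2$ of $a_i$. Given $\F_t$, agents move independently with probability at most $\eps$. Hence the last term is at most
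\[
\beta\E[\phi(a')-\phi(a)]+c\eps^2\E\sum_x\eta_x\eta(B(x,R+2)).
\]
We sum over $t$ and use $0\le H_t\le n\ln N$, (\ref{eq:mom}) and Proposition \ref{prop:1} to obtain
\begin{equation}\label{eq:Ibar}
\frac1T\sum_tI_t\le\frac{n\ln N+\beta n}{T}+c\eps\gamma N+c\eps^2N\le c\eps\sigma^2N .
\end{equation}

For each ordered pair $x\sim y$, take a function $f_{xy}$ as in the definition of $\Delta_r(x,y)$. Put
\[
Z=\sum_{\text{movers }i}f_{a_ia_i'}(\eta'-\e_{a_i'}),\qquad Z_0=\sum_{\text{movers }i}f_{a_ia_i'}(\eta-\e_{a_i}).
\]
Corresponding terms agree unless another mover starts within distance $r+1$ of $a_i$. Thus $\Eb|Z-Z_0|\le c_r\eps^2N$. Conditioning $Z_0$ on $\F_t$ and using (\ref{eq:gg}), we get
\begin{equation}\label{eq:Zlow}
\Eb Z\ge\frac\eps C\sum_{x\sim y}\nu_x(f_{xy})-\eps\beta\gamma N-c_r\eps^2N .
\end{equation}
On the other hand, fix $a'$ and suppose that $a$ is drawn from $\Pi(a',\cdot)$. Then $Z$ is a sum of $n$ independent terms in $[-1,1]$, each nonzero with probability at most $\eps$, and its mean is
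\[
Z_1(a')=\frac\eps C\sum_{x\sim y}g_y(\eta')f_{xy}(\eta'-\e_y).
\]
As $e^s\le1+s+s^2$ for $|s|\le1$, the logarithm of the mean of $e^{\sigma Z}$ is at most $\sigma Z_1(a')+\sigma^2\eps n$. By (\ref{eq:DV}), the actual process therefore satisfies $\E Z\le\E Z_1(a')+\sigma\eps n+I_t/\sigma$. Since $|Z_1|\le\eps n$, replacing $a'$ by $a$ changes the time average of $\E Z_1$ by at most $2\eps n/T$. With (\ref{eq:Ibar}) this gives
\[
\Eb Z\le\frac\eps C\sum_{x\sim y}\nu_y(f_{xy})+c\eps\sigma N .
\]
Comparing with (\ref{eq:Zlow}) and optimizing each $f_{xy}$, we obtain $\sum_{x\sim y}\Delta_r(x,y)\le c_r\sigma N$.

For general $y\in B(x,r)$, the quantity $\Delta_r(x,y)$ is at most the sum of $\Delta_{2r}$ along a shortest path from $x$ to $y$. Each ordered edge is used by at most $C^{2r}$ pairs, which completes the proof.
\end{IEEEproof}

We now introduce parameters $\theta\in(0,1)$, $K\ge M$ and $k\ge2\ell(\theta)C^R$, where $K$ and $k$ are integers. They will be chosen in this order. Small maps can be handled at once.

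\begin{lemma}\label{lem:3}
If $N<k$, then $\beta(\phi_M^*-\Eb\phi)\le(1+\ln M!)N+c_k\sigma N$.
\end{lemma}
\begin{IEEEproof}
On configurations with $|\xi|=n$, consider the generator
\[
\LL F(\xi)=\sum_{x\sim y}g_x(\xi)\big(F(\xi-\e_x+\e_y)-F(\xi)\big).
\]
It is irreducible and reversible for $\pi(\xi)\propto e^{\beta\phi(\xi)}/\xi!$. It has at most $c_k$ states and its nonzero rates lie in $[e^{-\beta},Mk]$, so its mean hitting times are at most $c_k$. Hence $\LL F=\phi-\pi(\phi)$ has a solution with $|F|\le c_k$. For $f_{xy}(\xi)=F(\xi+\e_y)-F(\xi+\e_x)=-f_{yx}(\xi)$, Lemma \ref{lem:2} with $r=k$ gives
\[
|\Eb\phi-\pi(\phi)|=\frac12\Big|\sum_{x\sim y}\big(\nu_x(f_{xy})-\nu_y(f_{xy})\big)\Big|\le c_k\sigma N .
\]
By (\ref{eq:ent}), $\beta\pi(\phi)\ge\ln\sum_\xi e^{\beta\phi(\xi)}/\xi!-N\ge\beta\phi_M^*-N\ln M!-N$.
\end{IEEEproof}

From now on $N\ge k$. We call the components given by Assumption \ref{ass:1} {\it blocks}. For a block $b$, let $b^\circ=\{x:B(x,R)\subseteq b\}$ and $\partial b=b\setminus b^\circ$, and let $b^+$ be the set of cells within distance $R$ of $b$. Then
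\begin{equation}\label{eq:bdry}
\sum_b|\partial b|\le2C^R\theta N,\qquad0\le\phi(\xi)-\sum_b\phi(\xi|_{b^\circ})\le\sum_b\xi(\partial b).
\end{equation}
The second relation follows from Definition \ref{def:1} by adding the agents in the sets $b^\circ$ first.

To define the local parameter, choose a maximal set of cells at mutual distances greater than $2k$, and assign every cell to a nearest chosen one. This partitions $\Q$ into {\it districts} with at least $k$ cells and diameter at most $4k$. Choose one cell in each block $b$, and let $Y_b$ be the district of that cell with $b^+$ removed. Since $|b^+|\le k/2$, the set $Y_b$ contains at least half of the district. A district is used by no more blocks than it has cells. Thus, for all $\alpha_y\ge0$,
\begin{equation}\label{eq:avg}
\sum_b\frac1{|Y_b|}\sum_{y\in Y_b}\alpha_y\le2\sum_y\alpha_y .
\end{equation}
We define $\zeta_b=\zeta_b(\eta)=|Y_b|^{-1}\sum_{y\in Y_b}g_y(\eta)$, which does not depend on $\eta|_b$. From (\ref{eq:gg}), (\ref{eq:flat}), (\ref{eq:mom}) and (\ref{eq:avg}),
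\begin{equation}\label{eq:zeta}
\sum_b|\Eb\zeta_b-\bar z|\le c\sigma N,\qquad\sum_b\Eb\zeta_b^2\le cN .
\end{equation}

\begin{lemma}\label{lem:4}
For each block $b$ and $x\in b$, let $f_x(\xi,z)$ be bounded by $1$ in absolute value, $1$-Lipschitz in $z\ge0$, and dependent on $\xi$ only through $\xi|_{b^+}$. Then
\[
\sum_b\sum_{x\in b}\Big|\Eb\big[g_x(\eta)f_x(\eta-\e_x,\zeta_b)-\zeta_bf_x(\eta,\zeta_b)\big]\Big|\le\Big(\frac{c_\theta}k+c_{\theta,k}\,\sigma\Big)N .
\]
\end{lemma}
\begin{IEEEproof}
The function $F(\xi)=f_x(\xi,\zeta_b(\xi))$ depends only on the cells in $B(x,r)$ with $r=\ell(\theta)+4k+R$. The first of the two terms has expectation $\nu_x(F)$. For $y\in Y_b$ we have $y\notin b^+$, and so
\[
\nu_y(F)=\Eb[g_y(\eta)f_x(\eta,\zeta_b(\eta-\e_y))].
\]
Removing an agent at $y$ changes $g_{y'}$ only for $y'\in B(y,R)$, and by at most $\eta_{y'}$. It therefore changes $\zeta_b$ by at most $2\eta(B(y,R))/k$. Consequently
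\[
\big|\nu_x(F)-\Eb[g_y(\eta)f_x(\eta,\zeta_b)]\big|\le\Delta_r(x,y)+\frac2k\Eb[\eta_y\eta(B(y,R))].
\]
Average over $y\in Y_b$, sum over $x$, and apply Lemma \ref{lem:2}, (\ref{eq:avg}) and (\ref{eq:mom}).
\end{IEEEproof}

The next lemma is the deterministic core of the proof. Fix a block $b$ and let $\Omega_b=\{0,\dots,K\}^b$. For a configuration $\omega$ outside $b$ and $z\ge0$, put $\phi(\xi|\omega)=\phi(\xi+\omega)-\phi(\omega)$ and
\[
\pi_{\omega,z}(\xi)\propto z^{|\xi|}e^{\beta\phi(\xi|\omega)}/\xi!,\qquad\xi\in\Omega_b .
\]
We also define
\[
\psi_b(s)=\ln\sum_{\xi\in\{0,\dots,K\}^{b^\circ}}\frac{e^{s|\xi|+\beta\phi(\xi)}}{\xi!},\quad\bar s=\ln\bar z,\quad m_b=\psi_b'(\bar s),\quad A=\beta+\ln M,\quad\Lambda=\frac{2A}{\bar z}.
\]
The function $\psi_b$ is convex and nondecreasing, and $0\le\psi_b(s)\le e^{s+\beta}|b|$. In particular $0\le m_b\le\psi_b(\bar s+1)\le c|b|$, uniformly in $K$. Finally, let
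\begin{align}
h_b(\xi,z)={}&\beta\phi(\xi|_{b^\circ})+\beta\xi(\partial b)+\bar s|\xi|-\psi_b(\bar s)+\Lambda(z-\bar z)(|\xi|-m_b)\nonumber\\
&+2|b|+\Lambda Me^\beta(z+\bar z)|\partial b| .\label{eq:h}
\end{align}

\begin{lemma}\label{lem:5}
For all $\omega$ and $z\ge0$, the mean of $h_b(\cdot,z)$ under $\pi_{\omega,z}$ is nonnegative.
\end{lemma}
\begin{IEEEproof}
By continuity we may take $z=e^s$ with $s\ne\bar s$. Write $\pi=\pi_{\omega,z}$ and $\psi=\psi_b$. Let $\psi^\omega(s)$ be the logarithm of the normalizing sum of $\pi$. It is convex, with derivative $m:=\pi(|\xi|)$ at $s$. Since
\begin{equation}\label{eq:sand}
\phi(\xi|_{b^\circ})\le\phi(\xi|\omega)\le\phi(\xi|_{b^\circ})+\xi(\partial b),
\end{equation}
we have $\psi(s')\le\psi^\omega(s')\le\psi(s')+e^{s'+\beta}|\partial b|$ for every $s'$. Put
\[
X=(s-\bar s)(m-m_b),\qquad Y=(z-\bar z)(m-m_b),
\]
and let $Y^+,Y^-$ be the positive and negative parts of $Y$. By convexity,
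\[
(s-\bar s)m\ge\psi^\omega(s)-\psi^\omega(\bar s)\ge\psi(s)-\psi(\bar s)-Me^\beta|\partial b|\ge(s-\bar s)m_b-Me^\beta|\partial b| .
\]
Thus $X\ge-Me^\beta|\partial b|$. As $0<(z-\bar z)/(s-\bar s)\le z+\bar z$, it follows that
\begin{equation}\label{eq:Yminus}
Y^-\le Me^\beta(z+\bar z)|\partial b| .
\end{equation}

By (\ref{eq:ent}), $\beta\pi(\phi(\cdot|\omega))\ge\psi(s)-sm-|b|$. Together with (\ref{eq:sand}) and (\ref{eq:Yminus}), this gives
\[
\pi(h_b)\ge|b|+\Lambda Y^+-E,\qquad E:=\psi(\bar s)-\psi(s)+(s-\bar s)m .
\]
It remains to show $E\le|b|+\Lambda Y^+$. Note that $A\ge1$.

If $s\ge\bar s-A$, then $(z-\bar z)/(s-\bar s)\ge\bar z(1-e^{-A})/A\ge1/\Lambda$. Convexity gives $E\le X$, and so $E\le\Lambda Y^+$.

If $s<\bar s-A$, we use $\psi(s)\ge0$, $(s-\bar s)m\le-Am$ and
\[
\psi(\bar s)\le\psi(\bar s-A)+Am_b\le|b|+Am_b .
\]
They give $E\le|b|+A(m_b-m)$. Since $\bar z-z\ge\bar z/2$, the last term is at most $\Lambda Y^+$.
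\end{IEEEproof}

We transfer this inequality to the learning process by the generator form of Stein's method \cite{Barbour}. Let $\chi(z)=\min(1,(K+1-z)^+)$ and $\chi_b=1\{\eta|_b\in\Omega_b\}\chi(\zeta_b)$. We write ${\cal E}$ for any quantity of the form $(c_{\theta,K}/k+c_{\theta,K,k}\,\sigma)N$.

\begin{lemma}\label{lem:6}
We have
\[
\sum_b\Eb[\chi_b\,h_b(\eta|_b,\zeta_b)]\ge-{\cal E},\qquad\sum_b\Eb[\chi_b\,\zeta_b\,\eta(b)]\le n\bar z+{\cal E}.
\]
\end{lemma}
\begin{IEEEproof}
For $z\in[0,K+1]$, the law $\pi=\pi_{\omega,z}$ is reversible for the following generator on $\Omega_b$:
\[
\LL F(\xi)=\sum_{x\in b}\Big[z1\{\xi_x<K\}\big(F(\xi+\e_x)-F(\xi)\big)+g_x(\xi+\omega)\big(F(\xi-\e_x)-F(\xi)\big)\Big].
\]
All rates are at most $K+1$, and removal rates at occupied cells are at least $e^{-\beta}$. So the mean time to reach $0$ is at most $c_{\theta,K}$. The submatrix of $\LL$ on $\Omega_b\setminus\{0\}$ therefore has an inverse bounded by $c_{\theta,K}$, and we can solve
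\[
-\LL F=h_b-\pi(h_b),\qquad F(0)=0 .
\]
The equation at $\xi=0$ follows from the others, since both sides have $\pi$-mean zero and $\pi(0)>0$. Both $\LL$ and $h_b$ are affine in $z$. Each $\pi(\xi)$ is a ratio of polynomials in $z$ with bounded coefficients and denominator at least $1$. Hence $F=F_{\omega,z}$ is bounded and Lipschitz in $z$, with constant $c_{\theta,K}$.

For $\xi$ on $b$ and $\omega$ outside $b$, set
\[
f_x(\xi+\omega,z)=\chi(z)\big(F_{\omega,z}(\xi+\e_x)-F_{\omega,z}(\xi)\big)
\]
if $\xi+\e_x\in\Omega_b$ and $z\le K+1$, and $f_x=0$ otherwise. With $\omega=\eta|_{\Q\setminus b}$ we then have
\[
\sum_{x\in b}\big[g_x(\eta)f_x(\eta-\e_x,\zeta_b)-\zeta_bf_x(\eta,\zeta_b)\big]=\chi_b\big(h_b(\eta|_b,\zeta_b)-\pi_{\omega,\zeta_b}(h_b)\big).
\]
The first claim follows from Lemma \ref{lem:4}, applied to $f_x/c_{\theta,K}$, and Lemma \ref{lem:5}.

For the second claim, apply Lemma \ref{lem:4} to $f_x(\xi,z)=K^{-1}\xi_x1\{\xi|_b\in\Omega_b\}\chi(z)$. It gives
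\[
\sum_b\Eb[\chi_b\zeta_b\eta(b)]\le\sum_x\Eb\big[g_x(\eta)(\eta_x-1)1\{\eta_x\le K+1\}\big]+{\cal E}.
\]
Replacing $g_x$ by $\hat g_x$ costs at most $K\beta\gamma N$. We then drop the indicator and use (\ref{eq:coll}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:1}]
Write $h_b=\Lambda z|\xi|+\tilde h_b$. Then $|\tilde h_b|\le c_\theta(1+|\xi|+z)$, with a constant independent of $K$. Since $1-\chi_b\le(\eta(b)+\zeta_b)/K$, the second moment bounds (\ref{eq:mom}) and (\ref{eq:zeta}) give $\sum_b\Eb[(1-\chi_b)|\tilde h_b|]\le c_\theta N/K$. Lemma \ref{lem:6} now yields
\begin{equation}\label{eq:f1}
0\le\Lambda n\bar z+\sum_b\Eb\tilde h_b(\eta|_b,\zeta_b)+c_\theta N/K+{\cal E}.
\end{equation}
By the Cauchy--Schwarz inequality, $\Eb\sum_b\eta(\partial b)\le c\sqrt\theta N$. Using (\ref{eq:h}), (\ref{eq:bdry}), (\ref{eq:zeta}) and $\sum_b\eta(b)=n$, we get
\begin{equation}\label{eq:f2}
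\sum_b\Eb\tilde h_b\le\beta\Eb\phi+\bar sn-\sum_b\psi_b(\bar s)-\Lambda n\bar z+2N+c\sqrt\theta N+c_\theta\sigma N .
\end{equation}
Let $\xi^*$ attain $\phi_M^*$. As $K\ge M$, we may keep only the term $\xi^*|_{b^\circ}$ in the sum defining $\psi_b$. By (\ref{eq:bdry}),
\begin{equation}\label{eq:f3}
\sum_b\psi_b(\bar s)\ge\beta\phi_M^*+\bar sn-N\ln M!-c\theta N .
\end{equation}
When we combine (\ref{eq:f1})--(\ref{eq:f3}), the terms $\Lambda n\bar z$ and $\bar sn$ cancel, leaving
\[
\frac{\beta(\phi_M^*-\Eb\phi)}N\le2+\ln M!+c\sqrt\theta+\frac{c_\theta}K+\frac{c_{\theta,K}}k+c_{\theta,K,k}\,\sigma .
\]
Choose $\theta$, then $K$, then $k$ so that $c\sqrt\theta$, $c_\theta/K$ and $c_{\theta,K}/k$ are each at most $1/3$. These choices depend only on $C,\ell,R,M,\beta$. This proves (\ref{eq:main}) for $N\ge k$, and Lemma \ref{lem:3} covers $N<k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:2}]
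Let $T_1=\lceil\tau/\eps^2\rceil$. If $c_0\le\eps^2/2$, then $T\ge T_1$, and we can split the rounds into intervals $J$ with lengths in $[T_1,2T_1]$. Fix $J$, with first round $t_0$ and error level $\gamma_J$. Put
\[
d_x=\max_{t\in J}\sup_\xi|u_x^t(\xi)-u_x^{t_0}(\xi)|\le1,\qquad d_J=\frac1N\sum_xd_x .
\]
For $t\in J$ we have $|\phi_t(\xi)-\phi_{t_0}(\xi)|\le\sum_x\xi_xd_x$. In particular, the benchmarks differ by at most $MNd_J$. Since (\ref{eq:mom}) holds for arbitrary readings, the mean of $\sum_x\eta_xd_x$ over $J$ is at most $cN\sqrt{d_J}$.

We regard the readings in $J$ as readings of the fixed game $\phi_{t_0}$, with error level at most $\gamma_J+c\sqrt{d_J}$. Apply Theorem \ref{thm:1} conditionally on the history before these readings, and then Jensen's inequality. The average loss per cell in $J$ is at most
\[
\frac{3+\ln M!}\beta+c\big(\eps+\gamma_J+\sqrt{d_J}\big)^{1/2}.
\]
Weighted by the lengths of the intervals, $\gamma_J$ has mean $\gamma\le c_0$, and $d_J$ has mean at most $2T_1v\le4c_0/\eps^2$. By concavity, the overall loss per cell is at most $(3+\ln M!)/\beta+c(\eps+c_0+2\sqrt{c_0}/\eps)^{1/2}$. It suffices to choose $\beta$, then $\eps$, then $c_0$.
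\end{IEEEproof}

\section{Application to Sensor Coverage Problem}\label{sec:5}

\subsection{Problem Formulation}

In the coverage game of \cite{ZM,GHF}, without energy costs, an agent at $x$ senses a set $\D(x)$ of points with unknown weights $W(q)\ge0$. If $n_q$ agents sense $q$, then
\begin{equation}\label{eq:cov}
\phi=\sum_q\sum_{l=1}^{n_q}\frac{W(q)}l,\qquad U_i=\sum_{q\in\D(a_i)}\frac{W(q)}{n_q}.
\end{equation}
We scale $W$ so that $\sum_{q\in\D(x)}W(q)\le1$. We assume that $\D(x)$ and $\D(y)$ are disjoint whenever $x$ and $y$ are at graph distance greater than $R$. This is then a local potential game, and
\begin{equation}\label{eq:sat}
u_x(\xi)\le1/(\xi_x+1).
\end{equation}
The same is true if $\phi$ is the total weight sensed by at least one agent and each agent receives its marginal contribution.

\subsection{Performance and Adaptability}

For these games, no restriction on the number of agents or on the benchmark is needed. Let $\phi_t^*=\max_{a\in\Q^n}\phi_t(a)$.

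\begin{theorem}\label{thm:3}
For every $\delta\in(0,1)$ there are $\beta,\eps,c_0>0$, depending only on $\delta,C,\ell,R$, with the following property. Consider any number $n$ of agents, any map satisfying Assumption \ref{ass:1}, and any fixed or time-varying local potential game satisfying (\ref{eq:sat}). Under (\ref{eq:cond}), PTIP achieves
\[
\frac1T\sum_{t=0}^{T-1}{\rm Prob}\big[\phi_t(a(t))\ge\phi_t^*-\delta\max(n,N)\big]\ge1-\delta .
\]
\end{theorem}
\begin{IEEEproof}
Let $M=\lceil4/\delta^4\rceil$. By (\ref{eq:sat}), $\phi_t(\xi)\le2\sum_x\sqrt{\xi_x}\le2\sqrt{nN}$ when $|\xi|=n$. If $n>MN$, this is at most $\delta^2n$ and the claim is trivial.

Otherwise take a maximizer, remove the agents in excess of $M$ from each cell, and reinsert them one by one in cells holding fewer than $M$ agents. Each removal loses at most $1/M$ and no insertion loses anything. So $\phi_t^*\le\phi^*_{t,M}+n/M$. By Theorem \ref{thm:2} with accuracy $\delta^2/2$, the nonnegative quantity $\phi_t^*-\phi_t(a(t))$ has mean at most $\delta^2\max(n,N)$. Markov's inequality completes the proof.
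\end{IEEEproof}

As an example, take an $S\times S$ grid with $n=S^2$ agents and an optimal potential of order $n$. Any prescribed fraction less than one of the optimum is achieved in $O(n\log n)$ rounds, even if all agents start in one cell. An important region of perimeter $O(S)$ is tracked if it shifts by one cell every $c'S\log S$ rounds, for a large enough constant $c'$.

This convergence time is sharp for PTIP up to the logarithm. Take four-neighbor moves and $\D(x)=\{x\}$, start all agents on the left edge, and let $W$ be the indicator of the right half. The squared distance of an agent from the left edge grows in mean by at most one per round. Hence $\E\phi(a(t))\le n\cdot4t/S^2=4t$.

\subsection{Necessity of Total Irrationality}

We now consider algorithms with the two-step memory used in \cite{ZM,GHF}.

\begin{definition}[Comparison Rule]\label{def:2}
In a comparison rule the agents act independently. The law of $a_i(t+1)$ is determined by $a_i(t-1)$, $a_i(t)$ and the readings $U=\hat U_i(t-1)$, $U'=\hat U_i(t)$. On all maps with degrees between $2$ and $4$, it satisfies the following conditions.
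\begin{description}
\item[(C1)] The neighbors of $a_i(t)$ other than $a_i(t-1)$ are equally likely. If $U'\ge U$, all neighbors are equally likely.
\item[(C2)] Each neighbor has probability at least a constant $p>0$.
\item[(C3)] If the agent has just entered a cell of degree two, the probability of going back minus that of going forward is a fixed function $\rho(U,U')$.
\end{description}
\end{definition}

PTIP has $\rho\equiv0$. After a loss $U'<U$, PHPIP explores a new cell with probability $\eps$ and goes back with probability $(1-\eps)(1-\kappa\eps^{U-U'})$, where $\kappa\le1/2$. It is thus a comparison rule with $\rho\ge(1-3\eps)/2$ after every loss, however the utilities are scaled. DISL with constant $\eps\le1/2$ has $\rho=1-3\eps/2$ after every loss.

\begin{theorem}\label{thm:4}
Fix a comparison rule.

(i) Suppose $\inf_{U'<U}\rho(U,U')>0$. Then there is a constant $c_1$ such that, for infinitely many $n$, some coverage game (\ref{eq:cov}) with $n$ agents, $R=1$ and exact readings, on a planar map with $3n+1$ cells and degrees at most $4$, satisfies
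\begin{equation}\label{eq:fail}
\phi_1^*=n,\qquad\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\phi(a(t))\le c_1
\end{equation}
from every initial state.

(ii) Suppose only $\rho\not\equiv0$. Then, for every $\gamma_0>0$, the same conclusion holds for local potential games in which every reading has error at most $\gamma_0$.
\end{theorem}

\begin{IEEEproof}
Let $m$ be a large even integer, chosen below, and let $n$ be a multiple of $m$. Take a path $0,1,\dots,n$ and call the multiples of $m$ {\it junctions}. Attach at $0$ a cycle with $n$ further cells. This cycle, including $0$, is the {\it sink}, and we put $u_x=0$ on it. At each other junction attach a cycle with $m$ further cells, and put $u_x(\xi)=1/(\xi_x+1)$ on these cells. There are $n$ of them, so $\phi_1^*=n$.

We follow one agent, with position $x$ and last direction of motion $d\in\{+1,-1\}$ along the path. We will define the payoffs on $1,\dots,n$ so that there are $\alpha\in(0,1]$, independent of $m$ and $n$, and a function $Z(x,d)$ with $|Z-x|\le2$, satisfying:
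\begin{description}
\item[(D)] After a move between two non-junction path cells, the increment of $Z$ at the agent's next move has conditional mean at most $-\alpha$.
\end{description}
By (C1), an agent who stays for one round has no preferred direction afterwards. So in the situation of (D), its next move has mean displacement $-d\rho(U,U')$, where $U,U'$ are the readings just before and on arrival.

For (i), let $\D(x)=\{x\}$ and $W(x)=(2n)^{-(x\bmod m)}$ for $1\le x\le n$. The utility at $x$ lies in $[W(x)/n,W(x)]$. Between non-junction cells, a move to the right is therefore a loss and a move to the left is a gain, whatever the other agents do. Take $\rho_0\in(0,1/2]$ with $\rho\ge\rho_0$ after every loss, and let $Z=x-\rho_01\{d=+1\}$. The mean increment is $-\rho_0/2$ if $d=-1$. If $d=+1$, it is at most
\[
1-\tfrac12(1+\rho_0)(2-\rho_0)\le-\rho_0/4 .
\]
This proves (D).

For (ii), pick $U'<U$ with $\rho(U,U')\ne0$. Since $\rho(U,U)=0$, subdividing $[U',U]$ gives $U_{+1},U_{-1}\le U$ with $|U_{+1}-U_{-1}|\le\gamma_0$ and $\rho_{+1}>\rho_{-1}$, where $\rho_d=\rho(U,U_d)$. Among the cells $1,\dots,n$, give the even ones the constant payoff $U$ and the odd ones the constant payoff $U_{+1}$. Let the reading at an odd cell be $U_d$, and let all other readings be exact. Put $\alpha=(\rho_{+1}-\rho_{-1})/4$, with $Z=x$ on even cells and $Z=x-d\rho_d+\alpha$ on odd cells. From an odd cell, the mean increment is $-\alpha$. Arrival at a non-junction even cell is never a loss, so from there it is $\frac12\sum_d(d-d\rho_d+\alpha)=-\alpha$. This proves (D).

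The rest is common to both cases. The increments of $Z$ are at most $5$ in absolute value. So for $\lambda=\alpha/25$, the process $e^{\lambda Z}$, observed at moves, is a supermartingale from any move as in (D) until a junction is hit. Fix an integer $j$ with $e^{-\lambda(j-4)}\le1/2$, and then an even $m>j$ with $e^{-\lambda(m-6)}\le p^j/4$.

Consider a round at which the agent is at a junction $x>0$, and its next round at any junction. The latter is at $x+m$ with probability at most $e^{-\lambda(m-6)}$, by optional stopping from the arrival at $x+2$. It is at $x-m$ with probability at least $p^j/2$. Indeed, by (C2) the agent moves left $j$ times in a row with probability at least $p^j$, and then returns to $x$ before reaching $x-m$ with probability at most $e^{-\lambda(j-4)}$. Summing over the rounds spent at $x$, we see that the next different junction is $x+m$ with probability at most $1/3$, conditionally on any history.

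By (C2), the expected time to reach that junction is bounded by a constant $T_2=T_2(p,m)$. We take $T_2$ to bound also the expected time to reach a junction from cell $1$. The sequence of junctions has drift at most $-m/3$, so from $m$ it reaches $0$ in at most three steps on average. An excursion from $0$ into the path therefore spends at most $4T_2$ rounds outside the sink on average.

On the other hand, in each round at $0$ the agent steps into the cycle of the sink with probability at least $p$. All readings there are zero. By (C1) its moves form a simple random walk on that cycle, which takes $n$ moves on average to return. The time between successive rounds at $0$ thus has conditional mean at least $pn$. For fixed $n$, the expected time to hit $0$ is bounded uniformly over histories by (C2). It follows that the expected number of rounds at $0$ before time $T$ is at most $T/(pn)+O(1)$ as $T\to\infty$.

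Each agent hence spends an expected fraction at most $4T_2/(pn)$ of the time outside the sink in the long run. Since $\phi$ is at most the number of agents outside the sink, (\ref{eq:fail}) holds with $c_1=4T_2/p$.
\end{IEEEproof}

Thus no comparison rule with $\rho\not\equiv0$ has the guarantee of Theorem \ref{thm:2} for any $\delta<1/3$. Part (i) covers both exploration rates, $0.15$ and $0.3$, used in \cite{GHF}. It does not conflict with statements in which $\eps$ is chosen after the game. On the same games, with $\gamma_0$ small, PTIP with fixed parameters achieves $(1-\delta)n$ for every $n$.

\section{Conclusion}\label{sec:6}

We have shown that a memoryless, synchronous, payoff-based rule with constant parameters is near-optimal in local potential games of every size. It needs a time proportional to the hitting time of the map, tolerates sensing errors and tracks environmental changes. Among comparison rules, this guarantee requires that payoffs have no influence on the direction of motion in a corridor.

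The results have limits. The constant in Theorem \ref{thm:1} is independent of the size of the game, but the proof makes it far too large for choosing parameters in practice. The guarantees concern time averages, and their error is additive per cell, so they say little when the optimal potential is much smaller than $N$. We have not treated several types of agents. We also do not know whether all rules with $\rho\not\equiv0$ fail when the readings are exact.

\end{document}
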